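# Optimal Approximation Algorithms for Markov Random Fields with Convex Data Terms

Claude

*Autonomous unpublished manuscript*

A Markov Random Field with convex unary and pairwise terms can be minimized exactly by graph cuts. The priors that preserve discontinuities are not convex, however. We determine how well the energy can be approximated when the unary terms stay convex and the prior does not.

For the truncated quadratic prior $\min\{z^2,T^2\}$, that is, for the weak membrane model, the best known approximation factor was $O(T)$. We achieve $O(\sqrt{T/\log T})$ on every weighted graph by solving one Potts problem approximately and two convex MRFs exactly. Under the Unique Games Conjecture this is optimal up to a constant, even if only two nodes have unary terms. The same tight bound holds for the other standard robust priors, including the Lorentzian, Geman–McClure and Tukey functions.

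For an arbitrary monotone doubling prior on $K$ labels, we give a formula that determines the best factor to within $O(\log K)$ in each direction.

## 1 Introduction

We study energy functions

$$E(\mathbf x)=\sum_{u\in\mathcal V}D_u(x_u)+\sum_{(u,v)\in\mathcal E}w_{uv}\,\phi(x_v-x_u) \tag{1}$$

on an undirected graph $(\mathcal V,\mathcal E)$, with labels $x_u\in\{0,\dots,K-1\}$ and weights $w_{uv}\ge0$. The unary terms $D_u$ are non-negative and **convex**, and are given as tables. The *prior* $\phi$ is an even function on $\mathbb Z$ that is non-decreasing on $\mathbb Z_+$ and satisfies

$$\phi(0)=0<\phi(1),\qquad \phi(2z)\le\beta\,\phi(z)$$

for a constant $\beta$. An algorithm has *factor* $\alpha$ if it runs in polynomial time and returns $\mathbf x$ with $E(\mathbf x)\le\alpha\min E$.

Image restoration and surface reconstruction lead to energies of this kind. Gaussian or Laplacian noise gives convex unary terms, while a prior that levels off allows sharp boundaries [7, 2]. The classical example is the weak membrane of Blake and Zisserman [3], with quadratic unary terms and $\phi(z)=\min\{z^2,T^2\}$.

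**Algorithms** If $\phi$ is convex then (1) is a *convex MRF*. Kolmogorov [16] showed that it can be minimized with $O(K)$ maximum flow computations on the original graph. Ishikawa's construction [12] permits arbitrary unary terms at the cost of a larger graph. For convex priors, therefore, convexity of the data affects the time and memory needed but not the quality of the solution.

For non-convex priors, the guarantees that we know of make no use of convex data. Kleinberg and Tardos [15] obtained factor 2 for the Potts prior, and Gupta and Tardos [9] a constant factor for the truncated linear prior. For the truncated quadratic, Chekuri et al. [5] obtained $O(T)$ by linear programming, and Kumar et al. [17] matched this with graph cuts. (The bound is usually written $O(\sqrt M)$ with $M=T^2$; see the survey in [20].) We are not aware of a better factor for the weak membrane, or of a lower bound for it that grows with $T$.

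**Our contributions** Both results are stated in terms of

$$\sigma(z)=\phi(z)/z\qquad(z\ge1),$$

the price per unit of height of a jump of size $z$. Logarithms are to base 2.

Let $T\ge2$ be a power of two. We call a prior *robust of width $T$* if

$$\phi(z)=z^2\ \text{ on }[0,T],\qquad \sigma\text{ is non-increasing on }[T,\infty),\qquad \sum_{i\ge0}\sigma(2^iT)\le C_0T \tag{2}$$

for a constant $C_0$. For such a prior one can take $\beta=4$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\beta$ and $C_0$.

**Theorem 1.** *Let $\phi$ be robust of width $T$.*

*(a) There is an algorithm with factor $O(\sqrt{T/\log T})$, for any number of labels.*

*(b) Assume the Unique Games Conjecture. For every sufficiently large fixed $K$, approximation within a factor $\Omega(\sqrt{T/\log T})$ is NP-hard. This holds even if two unary terms are quadratic and all others are zero.*

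Replacing a prior by one within a constant factor of it changes approximation factors by a constant. So the theorem covers the truncated quadratic with any threshold, and the Geman–McClure, Welsch and Tukey priors, which are within a constant of it. It also covers the Lorentzian $T^2\ln(1+z^2/T^2)$, which is within a constant of the robust prior with tail $T^2(1+\ln(z/T))$. The shape of the tail does not affect the answer.

For a general prior, define

$$\kappa=\max_{1\le a\le b\le c<K}\ \min\left\{\frac{\sigma(c)}{\sigma(a)},\ \frac{\sigma(b)}{\sigma(c)}\right\}\ \ge 1. \tag{3}$$

**Theorem 2.** *Let $\phi$ be any prior and let $K\ge 2$.*

*(a) There is an algorithm with factor $O(\kappa\log K)$.*

*(b) Assuming the Unique Games Conjecture, approximation within a factor $\Omega(\kappa/\log K)$ is NP-hard, with unary terms as in theorem 1(b).*

Up to logarithms, a single pattern is thus responsible for hardness. Per unit of height, small jumps are cheap, large jumps are much more expensive, and intermediate jumps are much more expensive again. Convex and concave priors have $\kappa=1$. The truncated power $\min\{|z|^p,T^p\}$ with $p>1$ has $\kappa=\Theta(T^{(p-1)/2})$ for large $K$.

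These are worst-case results for integer labels. We have not optimized the constants or run experiments, and the logarithmic gap in theorem 2 remains open.

**Other related work** Randomly shifted intervals of labels come from [9, 5]. Choosing labels from coarse to fine appears in [11, 15, 19]. Huber functions and other convex majorants of robust priors are used in [1, 10]. Our choice of scales in the tail of a prior follows a device from buy-at-bulk network design [8]. The new ingredient in our analysis is that, with convex data, the optimum can be projected onto whichever intervals the algorithm has chosen. The losses of successive stages then add rather than multiply.

The passage from a fractional solution to Unique Games hardness follows Manokaran et al. [21] and Ene et al. [6], with the decoding argument of Khot et al. [14]. We include a proof for our setting. Our contribution there is the instance, which was suggested by an analogy with Lee's hardness result for length-bounded cuts [18].

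**Outline** Section 2 gives a coarse-to-fine procedure and proves theorem 2(a). Section 3 builds on it to prove theorem 1(a). Section 4 proves both lower bounds.

## 2 Coarse-to-fine algorithm

We use the following conventions.

- $\mathbf x^*$ is a fixed minimizer of (1), $E^*=E(\mathbf x^*)$, and $z_{uv}=|x^*_v-x^*_u|$.
- For an interval $I$ of labels, $D_u(I)=\min_{y\in I}D_u(y)$.
- If two positive integers are within a constant factor of each other, then so are their values of $\phi$ and of $\sigma$. Also $\sigma(z')\ge\sigma(z)/2$ for $z\le z'\le2z$. We use these facts without further mention.

The procedure takes *scales* $K=L_0>L_1>\dots>L_r\ge1$, where $L_1,\dots,L_r$ are powers of two. Given a shift $\theta$ and $j\ge1$, the *$j$-cell of index $i$* is the set of labels $y$ with $\lfloor(y-\theta)/L_j\rfloor=i$, provided it is non-empty. The only 0-cell is the whole label set. These partitions are nested, and two labels in the same $j$-cell differ by less than $L_j$.

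Each node $u$ holds a cell $I_u$, which shrinks at every stage (Fig. 1). An edge is *active* while its endpoints hold the same cell. Stage $j$ has one of two types, which determines an even function $h_j$. For $k\ge0$,

$$\textsf{POTTS:}\ \ h_j(k)=\phi(L_{j-1})\cdot[k\ne0],\qquad\quad \textsf{CONVEX:}\ \ h_j(k)=L_j\sum_{i=1}^{k}\ \max_{1\le i'\le i}\sigma(i'L_j).$$

---

Input: scales $L_0,\dots,L_r$ and a type for each stage.

1. Draw $\theta$ uniformly from $\{0,\dots,L_1-1\}$. Set $I_u:=\{0,\dots,K-1\}$ for all $u$.
2. For $j=1,\dots,r$:
   - Choose $j$-cells $J_u\subseteq I_u$, with indices $i_u$, minimizing
     $$F_j=\sum_u\big(D_u(J_u)-D_u(I_u)\big)+\sum_{(u,v)\text{ active}}w_{uv}\,h_j(i_v-i_u).$$
     Do this exactly in a CONVEX stage, and within factor 2 in a POTTS stage.
   - Set $I_u:=J_u$ for all $u$.

Figure 1: **Procedure REFINE.**

---

The minimum of a convex function over a sliding window is convex in the position of the window. So in a CONVEX stage $F_j$ is a convex MRF in the indices, and the algorithm of [16] applies. In a POTTS stage $F_j$ splits into Potts problems with non-negative costs, one for each $(j-1)$-cell, and we use the 2-approximation of [15].

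### 2.1 Projections

Let $\operatorname{proj}(y,I)$ be the point of the interval $I$ nearest to $y$. It is given by $\max\{\min I,\min\{y,\max I\}\}$, and the following properties are immediate.

(P1) If $p\in I$ then $\operatorname{proj}(y,I)$ lies between $y$ and $p$. Hence, if $y$ and $p$ are labels, $D_u(\operatorname{proj}(y,I))\le D_u(y)+D_u(p)$.

(P2) The projections of $y$ and $y'$ onto the same interval either coincide or both lie between $y$ and $y'$.

(P3) The projections of $y$ onto $[t-A,t]$ and of $y'$ onto $[t'-A,t']$ differ by at most $\max\{|y-y'|,|t-t'|\}$.

### 2.2 Analysis of the procedure

The cost to which the final cells commit us is

$$B=\sum_uD_u(I_u)+\sum_{(u,v)\text{ inactive}}w_{uv}\max\{\phi(y'-y)\mid y\in I_u,\ y'\in I_v\}.$$

For $z\ge0$ and a stage $j$, put $z'=\min\{z,L_{j-1}\}$ and

$$H_j(z)=\begin{cases}\phi(L_{j-1})\cdot\min\{1,z/L_j\}&\text{in a POTTS stage,}\\[2pt] z'\cdot\max\{\sigma(y)\mid L_j\le y\le\max\{z',L_j\}\}&\text{in a CONVEX stage.}\end{cases}$$

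**Theorem 3.** *The output of* REFINE *satisfies*

$$\mathbb E\,B=O\Big(\sum_uD_u(x_u^*)+\sum_{(u,v)\in\mathcal E}w_{uv}\sum_{j=1}^rH_j(z_{uv})\Big).$$

Let us first deduce theorem 2(a). Call an integer $c\in[1,K)$ *cheap* if $\sigma(c)\le\kappa\,\sigma(a)$ for all $1\le a\le c$. Take as $L_1,\dots,L_r$ the powers of two $L$ for which $[L,2L)$ contains a cheap integer, and make every stage CONVEX. Since 1 is cheap, $L_r=1$. The final cells are therefore single labels, and they form a configuration of energy $B$. As $r=O(\log K)$, it suffices to show that $H_j(z)=O(\kappa)\,\phi(z)$ for $z\ge1$. There are two cases.

- $z'\le2L_j$. Let $c\in[L_j,2L_j)$ be cheap. Then $H_j(z)=O(z'\sigma(c))$, and $\sigma(c)\le\kappa\,\sigma(\min\{z',c\})=O(\kappa)\,\sigma(z')$.

- $z'>2L_j$. No integer in $[2L_j,L_{j-1})$ is cheap, and $c=z'-1$ lies in this range. Let $a$ minimize $\sigma$ on $[1,c]$. Then $a$ is cheap, so $a<2L_j$. Since $c$ is not cheap, $\sigma(c)/\sigma(a)>\kappa$. By (3), $\sigma(b)\le\kappa\,\sigma(c)$ for every $b\in[2L_j,c]$. Each $y\in[L_j,z']$ is within factor 2 of such a $b$, so $\sigma(y)=O(\kappa)\,\sigma(z')$.

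In both cases $H_j(z)=O(\kappa)\,\phi(z')=O(\kappa)\,\phi(z)$. There are fewer than $K$ shifts $\theta$, so we can try all of them and keep the best result. This proves theorem 2(a).

To prove theorem 3 we compare stage $j$ with a *reference solution*. If $u$ holds $I_u$ at the start of the stage, its reference cell $J_u^*$ is the $j$-cell containing $\operatorname{proj}(x_u^*,I_u)$. Let $\Delta_{uj}=D_u(J_u^*)-D_u(I_u)$. The next lemma shows that these costs do not accumulate over the stages.

**Lemma 4.** *For every node $u$ we have $\ \mathbb E\sum_j\Delta_{uj}\le5\,D_u(x_u^*)$.*

*Proof.* Let $m$ minimize $D_u$. By convexity, $D_u-D_u(m)$ is a non-negative combination of hinges $(y-t)_+$ with $t\ge m$ and $(t-y)_+$ with $t\le m$, where $t$ is a label. On any interval $I$, all of these hinges are minimized at $\operatorname{proj}(m,I)$. Hence $\Delta_{uj}$ is the same combination of the corresponding quantities for the hinges. By symmetry it is enough to treat $g(y)=(y-t)_+$.

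Let $d=g(x_u^*)$, and suppose that $g(\min J_u^*)-g(\min I_u)>0$. Then $\min J_u^*>t$ and $\min J_u^*>\min I_u$. The second inequality implies that $\min J_u^*\le x_u^*$ and $\min J_u^*\equiv\theta\pmod{L_j}$. So the interval $(t,x_u^*]$ contains an integer congruent to $\theta$ modulo $L_j$.

This last event does not depend on the choices made by the algorithm, and its probability is $\min\{1,d/L_j\}$. The difference itself is at most $\min\{d,L_{j-1}\}$. The expected total is therefore at most

$$\sum_j\min\{d,L_{j-1}\}\cdot\min\{1,d/L_j\}.$$

The terms with $L_j\ge d$ sum to at most $2d$. Since $d<K$, so do the terms with $L_{j-1}<d$. At most one other term remains, and it is at most $d$. □

We now prove theorem 3 in two steps.

**Bounding $B$ by the stage objectives** The unary parts of $F_1,\dots,F_r$ telescope to $\sum_u(D_u(I_u)-\min D_u)$.

Consider an edge that becomes inactive in stage $j$, with index difference $k\ge1$. Labels in its two final cells differ by less than $\min\{L_{j-1},2kL_j\}$. In a POTTS stage the prior on this edge is thus at most $h_j(k)$. In a CONVEX stage it is $O(h_j(k))$, because the summands of $h_j(k)$ with $i\ge k/2$ give $h_j(k)=\Omega(\phi(kL_j))$. Therefore

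$$B\le\sum_u\min D_u+O\Big(\sum_jF_j\Big).$$

**Bounding the stage objectives** The value of $F_j$ found by the algorithm is at most twice that of the reference solution. Lemma 4 bounds the unary parts of the reference solutions.

Consider an active edge with $z=z_{uv}$, and let $k\ge0$ be the index difference of its reference cells. (If the edge is inactive, put $k=0$.) By (P2), $k$ is at most the index difference of the $j$-cells containing $x_u^*$ and $x_v^*$, which has mean $z/L_j$. In a POTTS stage this gives $\mathbb E\,h_j(k)\le H_j(z)$.

The two projections differ by at most $z'$, so also $k\le\lceil z'/L_j\rceil$. The two bounds on $k$ give $L_j\,\mathbb E\,k\le2z'$ and $kL_j\le2\max\{z',L_j\}$. In a CONVEX stage, for $k\ge1$ we have

$$h_j(k)\le kL_j\cdot\max\{\sigma(y)\mid L_j\le y\le kL_j\},$$

so $\mathbb E\,h_j(k)=O(H_j(z))$. Summing over edges and stages proves theorem 3.

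## 3 Algorithm for robust priors

The truncated quadratic shows where the square root comes from. A POTTS stage with cells of length $L$ overcharges a unit jump by a factor $T^2/L$. A CONVEX stage inside the cells overcharges a jump of size $L$ by a factor $L/T$. These losses add, so $L\approx T^{3/2}$ gives $O(\sqrt T)$.

To reach the optimal order we need one more idea. Only jumps of size comparable to $T$ have the highest unit price, and a random tone curve makes such jumps rare.

In this section $\phi$ satisfies (2). We put $\ell=\log T$ and $\alpha=\sqrt{T/\ell}$, so that $1\le\alpha\le\alpha^2\le T$ and $\ell=O(\alpha)$. Let $L$ and $A$ be the least powers of two that are at least $T$ and satisfy $\sigma(L)\le\alpha$ and $\sigma(A)\le\alpha^2$, respectively. Then

$$\alpha/2\le\sigma(L)\le\alpha,\qquad \alpha^2/2\le\sigma(A)\le\alpha^2. \tag{4}$$

### 3.1 Huber functions and tone curves

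For $\lambda>0$ let $Q_\lambda(z)=\sum_{i=1}^{|z|}\min\{i,\lambda\}$. This function is convex, and for $z\ge0$

$$\tfrac12\,z\min\{z,\lambda\}\le Q_\lambda(z)\le z\min\{z,\lambda\}. \tag{5}$$

To define the *random tone curve* $\psi:\mathbb Z\to\mathbb Z$, draw a slope $s$ uniformly from $\{1,2,4,\dots,2^{\lfloor\ell/2\rfloor}\}$. Independently, draw $\omega$ uniformly from $\{0,\dots,A-1\}$. Writing $y+\omega=kA+i$ with $0\le i<A$, set

$$\psi(y)=kA+\min\{si,A\}-\omega.$$

In each period of length $A$, the curve rises with slope $s$ for $A/s$ steps and is then flat. It satisfies $y\le\psi(y)\le y+A$.

### 3.2 Algorithm

The algorithm is shown in Fig. 2. An edge is now called active if it is active at the end of step 1.

---

1. COARSE: if $L<K$, run REFINE with last scale $L$ to obtain cells $I_u$. Otherwise let each $I_u$ be the whole label set.
2. SMOOTH: compute $\mathbf y$ with $y_u\in I_u$ minimizing
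   $$E_1(\mathbf y)=\sum_uD_u(y_u)+\alpha\sum_{(u,v)\text{ active}}w_{uv}\,Q_\alpha(y_v-y_u).$$
3. TONE: draw $\psi$. Set $t_u:=\psi(y_u)$, $\ e_{uv}:=|t_v-t_u|$ and $\lambda_{uv}:=\sigma(\max\{T,e_{uv}\})$.
4. FINISH: return $\mathbf x$ with $x_u\in I_u\cap[t_u-A,t_u]$ minimizing
   $$E_2(\mathbf x)=\sum_uD_u(x_u)+2\sum_{(u,v)\text{ active}}w_{uv}\,Q_{\lambda_{uv}}(x_v-x_u).$$

Figure 2: **Algorithm for robust priors.** *Steps 2 and 4 are convex MRFs. The range of $x_u$ in step 4 contains $y_u$.*

---

The scales for COARSE are generated upwards, starting from $L$. The successor $M'$ of a scale $M$ is the least power of two in $(M,K)$ with

$$\phi(M')\ge2\phi(M)\quad\text{and}\quad\sigma(M')\le\sigma(M)/2. \tag{6}$$

If there is none, then $M'=K$ and the list ends. The stage from $M'$ down to $M$ is POTTS if $\phi(M')\le4\phi(M)$, and CONVEX otherwise. For the truncated quadratic this gives a single POTTS stage.

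### 3.3 Analysis of the algorithm

Let $B$ be the cost defined in section 2.2 for the cells of step 1. Let $S=\sum_{(u,v)\text{ active}}w_{uv}\,\phi(e_{uv})$.

**Theorem 5.** *The algorithm in Fig. 2 satisfies the following.*

*(a) $\mathbb E\,B=O(\alpha E^*)$.*

*(b) $E_1(\mathbf y)\le B+2\alpha E^*$.*

*(c) For fixed cells and fixed $\mathbf y$, the mean of $S$ over $\psi$ is $O(E_1(\mathbf y))$.*

*(d) $E(\mathbf x)=O(B+E_1(\mathbf y)+S+\ell E^*)$.*

Together these give $\mathbb E\,E(\mathbf x)=O(\alpha E^*)$. We may assume $T<K$, since otherwise (1) is a convex MRF. By (2), $(i+1)\sigma(2^iT)\le C_0T$, so $A\le T^{C_0+1}$. The value of $L$ is needed only if $L<K$. Hence all choices of $\theta$, $s$ and $\omega$ can be tried in polynomial time, and theorem 1(a) follows. It remains to prove theorem 5.

**Theorem 5, part (a)** If $L\ge K$ then $B=\sum_u\min D_u\le E^*$. Suppose $L<K$, and define $g_M(z)=\phi(M)\min\{1,z/M\}$.

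Consider the stage $j$ from $M'$ down to $M$. If it is POTTS then $H_j\le4g_M$. Suppose it is CONVEX, and let $P$ be the largest power of two below $M'$, so that $M\le P<M'\le2P$. Since $\sigma$ is non-increasing in this range, $\phi(P)\ge\phi(M')/2>2\phi(M)$. As $P$ was not chosen in (6), we must have $\sigma(P)>\sigma(M)/2$. Hence $\sigma(M')>\sigma(M)/4$, and

$$H_j(z)=\min\{z,M'\}\,\sigma(M)\le4g_{M'}(z).$$

So $\sum_jH_j=O(\sum_Mg_M)$, where $M$ runs over the scales.

Let $1\le z<K$. By (6), the scales $M\le z$ contribute $\sum\phi(M)\le2\phi(z)$. The scales $M>z$, including $K$, contribute $z\sum\sigma(M)\le3z\,\sigma(\max\{z,L\})$. If $z\ge T$ then $\sigma(\max\{z,L\})\le\sigma(z)$. If $z<T$ then $\sigma(L)\le\alpha\le\alpha\,\sigma(z)$. Thus $\sum_jH_j(z)=O(\alpha)\,\phi(z)$, and theorem 3 gives the claim.

**Theorem 5, part (b)** Let $x'_u=\operatorname{proj}(x_u^*,I_u)$. By (P1) and (P2),

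$$\sum_uD_u(x_u')\le\sum_uD_u(x_u^*)+B,\qquad |x_v'-x_u'|\le\min\{z_{uv},L\}\ \text{ on active edges}. \tag{7}$$

By (4) and (5), $Q_\alpha(z)\le2\phi(z)$ for $0\le z\le L$. Therefore $E_1(\mathbf y)\le E_1(\mathbf x')\le B+2\alpha E^*$.

**Theorem 5, part (c)** Fix an active edge with $d=|y_v-y_u|\ge1$, and write $e=e_{uv}$. By (5) it suffices to prove

$$\mathbb E\,\phi(e)=O(\alpha\,d\min\{d,\alpha\}). \tag{8}$$

First fix the slope $s$. We always have $e\le\min\{sd,\,d+A\}$. Moreover, $e>0$ only if one of the $d$ steps between $y_u$ and $y_v$ lies on a rising part of $\psi$. This has probability at most $1/s+d/A$. There are two cases.

- If $sd\ge A$, the mean of $\phi(e)$ is at most $\min\{1,2d/A\}\,\phi(d+A)\le4d\,\sigma(A)\le4d\alpha^2$.
- If $sd<A$, the mean is at most $(2/s)\,\phi(sd)=2d\,\sigma(sd)$.

Now average over $s$, which takes at least $\ell/2$ values. In the sum $\sum_s\sigma(sd)$, the terms with $sd\le T$ total at most $2T$. By (2), the others total at most $C_0T$. Hence $\mathbb E\,\phi(e)=O(d\alpha^2+dT/\ell)=O(d\alpha^2)$, which proves (8) for $d\ge\alpha$.

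If $d<\alpha$ then $sd<T\le A$ for every slope. The second case applies and gives $2sd^2$. The mean of $s$ is at most $4\sqrt T/\ell\le4\alpha$, so (8) holds again.

**Theorem 5, part (d)** Consider an active edge, and write $e=e_{uv}$ and $\lambda=\lambda_{uv}$. For $z>e$ we have $\sigma(z)\le\min\{z,\lambda\}$. So by (5), $\phi(z)\le\phi(e)+2Q_\lambda(z)$ for all $z\ge0$. The inactive edges cost at most $B$, and hence

$$E(\mathbf x)\le B+S+E_2(\mathbf x).$$

Let $x''_u=\operatorname{proj}(x'_u,[t_u-A,t_u])$. By (P1) this label lies between $x'_u$ and $y_u$. Thus $\mathbf x''$ is feasible in step 4, and by (7) its unary cost is at most $E^*+B+E_1(\mathbf y)$.

On an active edge let $z=|x_v''-x_u''|$. There are two cases.

- If $z\le2e$ then $Q_\lambda(z)\le4e\min\{e,\lambda\}=4\phi(e)$.
- If $z>2e$ then (P3) and (7) give $z\le z_{uv}$. Also $z\le A+e$, which forces $z\le2A$. By (4), $\sigma(2A)\ge T/(4\ell)$. Hence $Q_\lambda(z)\le z\min\{z,T\}\le4\ell\,\phi(z)\le4\ell\,\phi(z_{uv})$.

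Therefore $E_2(\mathbf x)\le E_2(\mathbf x'')\le E^*+B+E_1(\mathbf y)+8S+8\ell E^*$, which completes the proof.

## 4 Lower bounds

Both lower bounds follow from one statement. (A hardness claim for a factor below 1 is understood to be empty.)

**Theorem 6.** *Fix a prior and integers $1\le a\le b\le c<K$, and let*

$$G=\min\left\{\frac{\sigma(c)}{\sigma(a)},\ \frac{\sigma(b)}{\sigma(c)\log(4b/a)}\right\}.$$

*Assuming the Unique Games Conjecture, it is NP-hard to approximate (1) within a factor $\Omega(G)$, even if two unary terms are quadratic and all others are zero.*

Taking the triple that attains (3) gives theorem 2(b). For a robust prior take $(a,b,c)=(1,T,L)$ and any $K>L$. By (4), $G=\Omega(\alpha)$, which is theorem 1(b). For the truncated quadratic, $K>2T^{3/2}\sqrt{\log T}$ is enough.

A *pinned instance* is a weighted graph in which two nodes have prescribed labels and there are no other unary terms. Let $C_{\rm int}$ be its minimum energy. A *fractional solution* gives each node a distribution $\mu_u$ on labels, concentrated on the prescribed label at a pinned node. It gives each edge a joint distribution $\mu_{uv}$ with marginals $\mu_u$ and $\mu_v$. All probabilities are rational. Its cost is

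$$C_{\rm frac}=\sum_{(u,v)}w_{uv}\ \mathbb E_{(y,y')\sim\mu_{uv}}\,\phi(y'-y).$$

**Lemma 7.** *Fix a pinned instance and a fractional solution. Assuming the Unique Games Conjecture, it is NP-hard to distinguish pinned instances, with the same prior and labels, of minimum energy at most $C_{\rm frac}+1$ from those of minimum energy at least $C_{\rm int}/4$.*

The lemma is proved in the Appendix. A pin at label $y_0$ can be replaced by the unary term $W(y-y_0)^2$ with $W\ge C_{\rm int}$. So to prove theorem 6 it suffices to construct an instance with $C_{\rm frac}\le4c$ and $C_{\rm int}=\Omega(cG)$.

**Normalizing the triple** We may assume that $G$ exceeds a large constant, and so $\sigma(b)>\sigma(c)$. Replace $c$ by the first integer $c'>b$ with $\sigma(c')\le\sigma(c)$. This changes $\sigma(c)$ by a factor of at most 2. Then round $a$, $b$ and $c$ down to powers of two. These steps change $G$ by a constant factor. Afterwards $c\ge2b$, since $G$ is large, and

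$$\sigma(y)=\Omega(\sigma(c))\qquad\text{for all }y\in[b,c]. \tag{9}$$

**The instance** Let $N=2c/a$ and $k=\log(4b/a)$. The nodes are $0,1,\dots,N$, with pins $x_0=0$ and $x_N=c$. For $i=0,\dots,k$, *layer $i$* consists of the edges $(j2^i,(j+1)2^i)$ with $0\le j<N/2^i$. Edges of layer 0 have weight $1/\sigma(a)$. All other edges have weight $1/(k\sigma(c))$.

**A cheap fractional solution** Let $U$ be uniform on $\{0,a,2a,\dots,c-a\}$, and let $\mu_u$ be the distribution of

$$\operatorname{proj}(U+ua-c,\ [0,c]).$$

This respects both pins. We couple these distributions in two different ways.

On an edge of layer 0, use the same $U$ at both ends. The labels differ by at most $a$, so the layer costs at most $N\phi(a)/\sigma(a)=2c$.

On an edge of layer $i\ge1$, the two variables before projection are uniform on sets of $c/a$ points. Each set has at most $2^i$ points outside the other. So we can couple them to disagree with probability at most $2^ia/c$, and a disagreement costs at most $\phi(c)$. The layer costs at most

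$$\frac N{2^i}\cdot\frac{2^ia}{c}\cdot\frac{\phi(c)}{k\sigma(c)}=\frac{2c}k.$$

Summing over the layers gives $C_{\rm frac}\le4c$.

**Every configuration is expensive** Projecting all labels onto $[0,c]$ does not increase the energy, so assume they lie there. The *height* of an edge $(u,v)$ is $|x_v-x_u|$. Call the edge *tall* if its height is at least $b$.

Start with the path from 0 to $N$ formed by layer $k$. While the path contains a tall edge of a layer $i\ge1$, split it into the two edges of layer $i-1$ that it spans. The heights on the final path sum to at least $c$.

Layer $k$ has $c/(2b)$ edges, and those that remain on the path are not tall. They contribute at most $c/2$. Hence one of the following holds.

- Tall edges of layer 0 have total height at least $c/4$. By (9) they cost $\Omega(c\,\sigma(c)/\sigma(a))$.

- Edges that were created by splitting and are not tall have total height at least $c/4$. Then there were at least $c/(8b)$ splits. Each split edge is a different tall edge of weight $1/(k\sigma(c))$, so together they cost at least
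$$\frac c{8b}\cdot\frac{\phi(b)}{k\sigma(c)}=\frac c8\cdot\frac{\sigma(b)}{k\sigma(c)}.$$

Thus $C_{\rm int}=\Omega(cG)$, and theorem 6 is proved.

## Appendix: proof of lemma 7

A *unique game* is a bipartite graph with a probability distribution on its edges $(p,q)$, and a permutation $\pi_{pq}$ of $\{1,\dots,R\}$ for each edge. An assignment $\chi$ of values to vertices satisfies $(p,q)$ if $\chi(q)=\pi_{pq}(\chi(p))$. The value of the game is the largest probability of the set of satisfied edges. The Unique Games Conjecture [13] states that for every $\eta>0$ there is $R$ such that it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

Let $(\Omega,\mu)$ be a finite probability space and let $g:\Omega^R\to[0,1]$. Draw $\xi\sim\mu^R$, and obtain $\tilde\xi$ by resampling each coordinate independently with probability $\delta$. Put $\operatorname{Stab}_\delta(g)=\mathbb E\,g(\xi)g(\tilde\xi)$.

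With $g=\sum_Sg_S$ the Efron–Stein decomposition, let $\operatorname{Inf}^{\le d}_i(g)=\sum_{S\ni i,\,|S|\le d}\|g_S\|_2^2$. Each of these influences is convex in $g$ and at most 1, and their sum over $i$ is at most $d$.

Finally, let $\Gamma_\delta(m)=\Pr[X\le t,\,Y\le t]$, where $X,Y$ are standard Gaussians with correlation $1-\delta$ and $\Pr[X\le t]=m$. We use the Majority is Stablest theorem in the following form.

**Theorem 8** ([22]). *For every finite $(\Omega,\mu)$, $\delta\in(0,1)$ and $\varepsilon>0$ there are $\tau>0$ and $d$ with the following property. For every $R$, if $g:\Omega^R\to[0,1]$ has $\operatorname{Inf}_i^{\le d}(g)\le\tau$ for all $i$, then $\operatorname{Stab}_\delta(g)\le\Gamma_\delta(\mathbb E g)+\varepsilon$.*

**Parameters** Let the fixed instance have $n$ nodes, let $\Omega_u$ be the support of $\mu_u$, and put $\gamma=1/(16n)$. There is $c_1>0$, depending only on $K$ and $\gamma$, such that

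$$m-\Gamma_\delta(m)\ge2c_1\sqrt\delta\qquad\text{for all }m\in[1/K,\,1-\gamma],\ \delta\in(0,1). \tag{10}$$

To see this, write $Y=(1-\delta)X+\sqrt{2\delta-\delta^2}\,Z$ with $Z$ an independent standard Gaussian. If $t-\sqrt\delta\le X\le t$ and $Z>1+|t|$, then $X\le t<Y$. Since $t$ ranges over a bounded set, (10) follows.

Choose $\delta\in(0,1)$, with $\delta^{1/4}$ rational, so small that

$$3n\,\phi(K)\,\delta^{1/4}\le1,\qquad \frac{C_{\rm int}\,\delta^{1/4}}{c_1\phi(1)}\le\frac\gamma2. \tag{11}$$

Take $\tau$ and $d$ from theorem 8 for $\varepsilon=c_1\sqrt\delta$, valid for all the spaces $(\Omega_u,\mu_u)$. Then choose a positive $\eta<\min\{\delta,\ \gamma\tau^2/(8Kd)\}$.

**Reduction** Given a unique game, create a node $(u,q,\xi)$ for every node $u$ of the fixed instance, every right vertex $q$ and every $\xi\in\Omega_u^R$. If $u$ is pinned, merge all its copies into one node with the same pin. A configuration is then a family of functions $f_{uq}$ from $\Omega_u^R$ to labels.

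Define $\xi^{pq}$ by $(\xi^{pq})_{\pi_{pq}(i)}=\xi_i$. Let $(p,q)$ be a random edge of the game, and let $q'$ be an independent copy of $q$ given $p$. Choose the edge weights so that the energy equals

$$\sum_{(u,v)}w_{uv}\ \mathop{\mathbb E}_{q,\ (\xi,\xi')\sim\mu_{uv}^R}\phi\big(f_{uq}(\xi)-f_{vq}(\xi')\big)\ +\ \delta^{-3/4}\sum_u\ \mathop{\mathbb E}_{p,q,q',\ \xi\sim\mu_u^R,\ \tilde\xi}\phi\big(f_{uq}(\xi^{pq})-f_{uq'}(\tilde\xi^{pq'})\big). \tag{12}$$

Since $R$ is a constant, this is a pinned instance of polynomial size.

**Games of value at least $1-\eta$** Take $f_{uq}(\xi)=\xi_{\chi(q)}$ for an optimal assignment $\chi$. This respects the pins, and the first sum in (12) equals $C_{\rm frac}$. In the second sum the two labels agree unless one of the two edges is unsatisfied or coordinate $\chi(p)$ is resampled. So the second part is at most $\delta^{-3/4}n(2\eta+\delta)\phi(K)$, which is at most 1 by (11).

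**Games of value at most $\eta$** Take any configuration. We may assume that its energy is at most $C_{\rm int}$. Fix $u$. For a left vertex $p$ and a label $y$, let

$$g_{py}(\xi)=\Pr_{q\mid p}\big[f_{uq}(\xi^{pq})=y\big],\qquad m_{py}=\mathbb E\,g_{py}.$$

Given $p$, the two labels in the second sum of (12) differ with probability $\sum_y(m_{py}-\operatorname{Stab}_\delta(g_{py}))$. Every summand here is non-negative, and the bound on the energy gives

$$\mathbb E_p\sum_y\big(m_{py}-\operatorname{Stab}_\delta(g_{py})\big)\le\delta^{3/4}\,C_{\rm int}/\phi(1). \tag{13}$$

Call $p$ *influential* if $\operatorname{Inf}_i^{\le d}(g_{py})>\tau$ for some $i$ and $y$. We claim that this has probability at most $\gamma/2$. Assign to each influential $p$ such a coordinate $i$. For each $q$, list the coordinates whose influence on some indicator $[f_{uq}=y]$ is at least $\tau/2$. The list has at most $2Kd/\tau$ entries; assign a random one to $q$. Assign all remaining vertices arbitrarily.

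By convexity of influences, for an influential $p$ the coordinate $\pi_{pq}(i)$ is on the list of $q$ with probability at least $\tau/2$. If the claim failed, the game would have value at least $\frac\gamma2\cdot\frac\tau2\cdot\frac\tau{2Kd}>\eta$. This proves the claim.

Call $p$ *undecided* if $\max_ym_{py}<1-\gamma$. This maximum is always at least $1/K$. If $p$ is undecided and not influential, then by theorem 8 and (10) its inner sum in (13) is at least $c_1\sqrt\delta$. By (13) and (11), such vertices $p$ have probability at most $\gamma/2$. So $p$ is undecided with probability at most $\gamma$, and

$$\mathbb E_q\max_y\Pr_\xi[f_{uq}(\xi)=y]\ \ge\ \mathbb E_p\max_ym_{py}\ \ge\ 1-2\gamma.$$

By Markov's inequality, for all $q$ outside a set of probability $8\gamma=1/(2n)$, the function $f_{uq}$ takes a single value $x_u^q$ with probability at least $3/4$.

With probability at least $1/2$ over $q$, this holds for all $n$ nodes $u$ at once. For such a $q$, the values $x^q_u$ form a configuration of the fixed instance that respects the pins. On each edge $(u,v)$, we have $f_{uq}(\xi)=x_u^q$ and $f_{vq}(\xi')=x_v^q$ together with probability at least $1/2$. So, conditioned on such a $q$, the first sum in (12) is at least $C_{\rm int}/2$. The energy is therefore at least $C_{\rm int}/4$, which proves lemma 7.

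## References

[1] T. Ajanthan, R. Hartley, M. Salzmann, and H. Li. Iteratively reweighted graph cut for multi-label MRFs with non-convex priors. In *CVPR*, 2015.

[2] M. J. Black and A. Rangarajan. On the unification of line processes, outlier rejection, and robust statistics with applications in early vision. *IJCV*, 19(1), 1996.

[3] A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

[4] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *PAMI*, 23(11), 2001.

[5] C. Chekuri, S. Khanna, J. Naor, and L. Zosin. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM J. Discrete Mathematics*, 18(3), 2005.

[6] A. Ene, J. Vondrák, and Y. Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. In *SODA*, 2013.

[7] S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *PAMI*, 6:721–741, 1984.

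[8] S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation for the single sink edge installation problem. In *STOC*, 2001.

[9] A. Gupta and É. Tardos. A constant factor approximation algorithm for a class of classification problems. In *STOC*, 2000.

[10] R. Hartley and T. Ajanthan. Generalized range moves. arXiv:1811.09171, 2018.

[11] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 37:843–862, 1990.

[12] H. Ishikawa. Exact optimization for Markov Random Fields with convex priors. *PAMI*, 25(10):1333–1336, 2003.

[13] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[14] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Computing*, 37(1), 2007.

[15] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov Random Fields. *J. ACM*, 49(5), 2002.

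[16] V. Kolmogorov. Primal-dual algorithm for convex Markov Random Fields. Technical Report MSR-TR-2005-117, Microsoft Research, 2005.

[17] M. P. Kumar, O. Veksler, and P. H. S. Torr. Improved moves for truncated convex models. *JMLR*, 12, 2011.

[18] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. In *ICALP*, 2017.

[19] V. Lempitsky, C. Rother, and A. Blake. LogCut: efficient graph cut optimization for Markov Random Fields. In *ICCV*, 2007.

[20] M. Li, A. Shekhovtsov, and D. Huber. Complexity of discrete energy minimization problems. In *ECCV*, 2016. arXiv:1607.08905.

[21] R. Manokaran, J. Naor, P. Raghavendra, and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In *STOC*, 2008.

[22] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171(1), 2010.
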